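\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}

\title{$U$-statistics on bipartite exchangeable networks:\\ a short proof by diagonal blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bipartite network with exchangeable nodes has a row-column exchangeable adjacency matrix. Le Minh proved that the average of a square-integrable kernel over the $2\times2$ submatrices of such a matrix has mixed Gaussian fluctuations. We give a short proof of this theorem. The diagonal blocks of the matrix are conditionally i.i.d., and Pythagoras' identity shows that the mean of their $U$-statistics is close to the $U$-statistic of the whole matrix. The classical central limit theorem then applies. No martingale central limit theorem, Aldous--Hoover representation or Hoeffding decomposition is used. The proof covers non-dissociated matrices and gives the asymptotic variance in its original form. As an application, we obtain confidence intervals without assuming dissociation.
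\end{abstract}

\noindent\textbf{MSC2020:} Primary 60F05; secondary 60G09, 62G20.

\noindent\textbf{Keywords:} $U$-statistics, row-column exchangeability, central limit theorem, blocking.

\section{Introduction}

\paragraph{RCE matrices}
A bipartite network records interactions between two populations. It is stored as a matrix whose entry $Y_{ij}$ measures the interaction between member $i$ of the first population and member $j$ of the second. We regard the data as the upper left corner of an infinite real random matrix $Y$, in which the labels of the nodes carry no information. Write $\mathbb{S}_m$ for the permutations of $\mathbb{N}=\{1,2,\dots\}$ that fix every point outside $[m]=\{1,\dots,m\}$, and $\mathbb{S}_\infty=\bigcup_m\mathbb{S}_m$. The matrix $Y$ is \emph{row-column exchangeable} (RCE) when
\[
\Phi Y:=(Y_{\sigma_1(i)\sigma_2(j)})_{i,j\ge1}\overset{\mathcal D}{=}Y
\qquad\text{for all }\Phi=(\sigma_1,\sigma_2)\in\mathbb{S}_\infty^2 .
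\]
It is \emph{dissociated} when $(Y_{ij})_{i\le m,\,j\le n}$ and $(Y_{ij})_{i>m,\,j>n}$ are independent for all $m$ and $n$.

\paragraph{$U$-statistics}
For i.i.d.\ data, \citet{hoeffding1948} proved that $U$-statistics are asymptotically normal by projecting them on sums of independent variables. Limit theorems for jointly exchangeable arrays go back to \citet{silverman1976}, in the dissociated case, and to \citet{eagleson1978}, who used backward martingales. More recently, \citet{davezies2021} treated empirical processes of exchangeable arrays, and \citet{austern2022} applied Stein's method to general invariant distributions.

\paragraph{$U$-statistics for RCE matrices}
A \emph{quadruplet} is a $2\times2$ submatrix. A \emph{quadruplet kernel} is a real Borel function $h$ of a $2\times 2$ matrix that is unchanged when the two rows, or the two columns, are swapped. For two-element sets $I,J\subset\mathbb N$, let $X_{I,J}$ be the value of $h$ on the quadruplet of $Y$ with rows $I$ and columns $J$. The associated $U$-statistic is
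\[
U_{m,n}=\binom m2^{-1}\binom n2^{-1}\sum_{I\subset[m],\ J\subset[n]}X_{I,J}.
\]
The main theorem of \citet{leminh2023} gives its mixed Gaussian limit for an arbitrary RCE matrix. The original proof applies the martingale central limit theorem (CLT) of \citet{eagleson1978}. It computes the conditional variances of the increments caused by a new row or column, sums them, and checks a conditional Lindeberg condition.

The shortest later proof we know is that of \citet[Theorem~4.1]{leminh2025}, for dissociated matrices. It writes $Y$ as a function of i.i.d.\ latent variables, by the Aldous--Hoover representation theorem \citep{aldous1981,kallenberg2005}, and builds a Hoeffding decomposition on these variables. The work of \citet{leminh2024,leminh2026} on degenerate kernels rests on the same representation. To reach non-dissociated matrices by that route, one conditions on a global latent variable. One must then still match the resulting variance with that of the theorem, which is conditional on a tail $\sigma$-field of the $U$-statistics.

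Our proof needs neither increments nor latent variables. Place $k$ blocks of a fixed size along the diagonal of the observed matrix, and let $B$ be the mean of their $U$-statistics. Given the permutation-invariant events, $B$ is a mean of i.i.d.\ variables. The full $U$-statistic is a conditional expectation of $B$, so the mean squared distance between the two is the difference of their variances. For large blocks, these variances nearly agree. The only computation is therefore the variance of $U_{m,n}$.

The ingredients have well-known sources. Averaging over disjoint groups of observations appears in \citet{hoeffding1963}. For i.i.d.\ data, $B$ is the aggregated $U$-statistic of \citet{lin2010}, and their work and that of \citet{chen2021} are the closest to ours. They introduce $B$ to save computation and show that it is asymptotically equivalent to the full statistic. We run the comparison in the other direction, to prove the limit theorem itself. The variance identity is familiar from incomplete $U$-statistics \citep{blom1976,lee1990}. Letting first the number of blocks and then their size grow is a form of Bernstein's blocking method, as used by \citet{newman1980}.

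\paragraph{Outline}
Section~\ref{sec:main} states and proves the limit theorem and its dissociated version. Section~\ref{sec:app} derives confidence intervals, and Section~\ref{sec:disc} discusses the scope of the argument. Appendix~\ref{app:back} states the backward martingale convergence theorem. Appendices~\ref{app:ind} and~\ref{app:var} prove two auxiliary propositions, each by a short counting argument.

\section{Main result}\label{sec:main}

\subsection{Asymptotic framework}

\begin{definition}[Sequence of dimensions]
Fix $0<c<1$ and non-decreasing sequences of integers $m_N,n_N\ge2$ such that $m_N/N\to c$ and $n_N/N\to1-c$. Set
\[
U_N=U_{m_N,n_N},\qquad
\F_N=\sigma(U_{m,n}:m\ge m_N,\ n\ge n_N),\qquad
\F_\infty=\bigcap_{N}\F_N .
\]
\end{definition}

This includes the setting of \citet{leminh2023}, where $c$ is irrational, $m_N=2+\lfloor c(N+1)\rfloor$ and $n_N=2+\lfloor(1-c)(N+1)\rfloor$. We abbreviate
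\[
X=X_{\{1,2\},\{1,2\}},\qquad X'=X_{\{1,3\},\{3,4\}},\qquad X''=X_{\{3,4\},\{1,3\}}.
\]
Thus $X'$ shares one row and no column with $X$, and $X''$ shares one column and no row with $X$. From now on, $Y$ is RCE and $\E[X^2]<\infty$. Relations between random variables hold almost surely.

\subsection{Theorems}

\begin{theorem}[Main theorem]\label{th:main}
Let $Y$ be an RCE matrix and $h$ a quadruplet kernel with $\E[X^2]<\infty$. Set $U_\infty=\E[X\mid\F_\infty]$ and
\[
V=\frac4c\,\Cov(X,X'\mid\F_\infty)+\frac4{1-c}\,\Cov(X,X''\mid\F_\infty).
\]
Then $V\ge0$ and
\[
S_N:=\sqrt N\,(U_N-U_\infty)\xrightarrow[N\to\infty]{\mathcal D}W,
\qquad\text{where }\ \E[e^{\ii tW}]=\E[e^{-t^2V/2}].
\]
\end{theorem}

This is the main theorem of \citet{leminh2023}. The hypothesis $\mathbb P(V>0)>0$ made there is not needed. The Gaussian case, from the same paper, is the following.

\begin{theorem}\label{th:diss}
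If moreover $Y$ is dissociated, then $U_\infty=\E[X]$ and $V=\frac4c\Cov(X,X')+\frac4{1-c}\Cov(X,X'')$. In particular, $S_N$ converges in distribution to $\mathcal N(0,V)$.
\end{theorem}

\subsection{The invariant $\sigma$-field}

Let $\mathbb G_N=\mathbb S_{m_N}\times\mathbb S_{n_N}$. Let $\I_N$ be the $\sigma$-field of events $\{Y\in A\}$, where $A$ is a Borel set of matrices invariant under $\mathbb G_N$. These $\sigma$-fields decrease, and we put $\I=\bigcap_N\I_N$. For $m\ge m_N$ and $n\ge n_N$, the statistic $U_{m,n}$ is invariant under $\mathbb G_N$. Hence $\F_N\subset\I_N$ and $\F_\infty\subset\I$.

\begin{lemma}\label{lem:sym}
Let $f$ be a Borel function such that $f(Y)$ is integrable.
\begin{enumerate}
\item[(a)] $\E[f(Y)\mid\I_N]=|\mathbb G_N|^{-1}\sum_{\Phi\in\mathbb G_N}f(\Phi Y)$.
\item[(b)] $\E[f(\Phi Y)\mid\I]=\E[f(Y)\mid\I]$ for all $\Phi\in\mathbb S_\infty^2$.
\item[(c)] $\E[X_{I,J}\mid\I_N]=U_N$ whenever $I\subset[m_N]$ and $J\subset[n_N]$.
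\item[(d)] $U_N\to U_\infty$ almost surely, and $\E[X_{I,J}\mid\I]=U_\infty$ for all $I,J$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Phi\in\mathbb G_N$ and $A$ is invariant under $\mathbb G_N$, exchangeability gives
\[
\E[f(\Phi Y)\mathbf 1_A(Y)]=\E[f(\Phi Y)\mathbf 1_A(\Phi Y)]=\E[f(Y)\mathbf 1_A(Y)].
\]
So $f(\Phi Y)$ and $f(Y)$ have the same conditional expectation given $\I_N$. Averaging over $\Phi$ proves (a), because the average is $\I_N$-measurable. Every $\Phi\in\mathbb S_\infty^2$ lies in some $\mathbb G_N$, which proves (b). Statement (c) is a case of (a).

By (c) and Theorem~\ref{th:back}, $U_N\to\E[X\mid\I]$ almost surely. Since $\limsup_N U_N$ is $\F_\infty$-measurable and $\F_\infty\subset\I$, this limit equals $\E[X\mid\F_\infty]=U_\infty$. Together with (b), this proves (d).
\end{proof}

The \emph{diagonal blocks} of size $a\times b$ are the submatrices
\[
D_s=\big(Y_{(s-1)a+i,\,(s-1)b+j}\big)_{i\le a,\,j\le b},\qquad s\ge1 .
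\]

\begin{proposition}\label{prop:ind}
For all $a,b\ge1$, the blocks $D_1,D_2,\dots$ are i.i.d.\ conditionally on $\I$.
\end{proposition}

\begin{proposition}\label{prop:var}
Let $v_N=\Var[U_N\mid\I]$ be the conditional variance of $U_N$. Then
\[
Nv_N\xrightarrow[N\to\infty]{a.s.}V^*:=\frac4c\,\Cov(X,X'\mid\I)+\frac4{1-c}\,\Cov(X,X''\mid\I).
\]
In particular, $V^*\ge0$.
\end{proposition}

These are proved in Appendices~\ref{app:ind} and~\ref{app:var}.

\subsection{Proof of Theorem~\ref{th:main}}

We compare $U_N$ with a mean over blocks, deduce the limit given $\I$, and show that $V^*=V$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: comparison with the blocks.}
Fix $r\ge1$ and use diagonal blocks of size $m_r\times n_r$. Let $T_s$ be the mean of $h$ over the quadruplets of $D_s$, so that $T_1=U_r$. By Proposition~\ref{prop:ind} and Lemma~\ref{lem:sym}(d), given $\I$ the $T_s$ are i.i.d.\ with mean $U_\infty$ and variance $v_r$. For $N\ge r$, set
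\[
k=\min\big(\lfloor m_N/m_r\rfloor,\lfloor n_N/n_r\rfloor\big),
\qquad B=\frac{T_1+\dots+T_k}{k}.
\]
As $N\to\infty$, we have $N/k\to\rho_r:=\max\big(m_r/c,\ n_r/(1-c)\big)$.

The first $k$ blocks lie within $[m_N]\times[n_N]$, so $\E[B\mid\I_N]=U_N$ by Lemma~\ref{lem:sym}(c). Since $U_N-U_\infty$ is $\I_N$-measurable and $\I\subset\I_N$, it follows that $\E[(B-U_N)(U_N-U_\infty)\mid\I]=0$. Pythagoras' identity gives
\begin{equation}\label{eq:pyth}
\E[(B-U_N)^2\mid\I]=\Var[B\mid\I]-\Var[U_N\mid\I]=\frac{v_r}{k}-v_N .
\end{equation}

\emph{Step 2: the limit given $\I$.}
Fix $t\in\mathbb R$. Let $\varphi_r$ be the characteristic function of the conditional law of $U_r-U_\infty$ given $\I$. Almost surely, this law is centered with finite variance $v_r$, so $\varphi_r(u)=1-v_ru^2/2+o(u^2)$ as $u\to0$. As in the classical CLT,
\[
\E\big[e^{\ii t\sqrt N(B-U_\infty)}\mid\I\big]=\varphi_r\big(t\sqrt N/k\big)^k\xrightarrow[N\to\infty]{a.s.}e^{-t^2\rho_rv_r/2}.
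\]
By $|e^{\ii x}-e^{\ii y}|\le|x-y|$, the Cauchy--Schwarz inequality and \eqref{eq:pyth}, replacing $B$ with $U_N$ changes the left-hand side by at most $|t|\sqrt{Nv_r/k-Nv_N}$. Proposition~\ref{prop:var} therefore yields
\[
\limsup_{N\to\infty}\Big|\E[e^{\ii tS_N}\mid\I]-e^{-t^2\rho_rv_r/2}\Big|\le|t|\sqrt{\rho_rv_r-V^*}.
\]
This holds almost surely for all $r$ at once. As $r\to\infty$, we have $\rho_r/r\to1$, so $\rho_rv_r\to V^*$ by Proposition~\ref{prop:var} again. Hence
\begin{equation}\label{eq:cond}
\E[e^{\ii tS_N}\mid\I]\xrightarrow[N\to\infty]{a.s.}e^{-t^2V^*/2}.
\end{equation}

\emph{Step 3: $V^*=V$.}
Let $g=e^{-V^*/2}$ and $Z=g-\E[g\mid\F_\infty]$. The variable $Z$ is bounded and $\I$-measurable, and $S_N$ is $\F_N$-measurable. By \eqref{eq:cond} with $t=1$ and dominated convergence,
\[
\E[Z^2]=\E[Zg]=\lim_{N\to\infty}\E[Ze^{\ii S_N}]=\lim_{N\to\infty}\E\big[\E[Z\mid\F_N]\,e^{\ii S_N}\big]=0 .
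\]
The last equality holds because $\E[Z\mid\F_N]\to\E[Z\mid\F_\infty]=0$ in $L_1$, by Theorem~\ref{th:back}. So $g$, and with it $V^*$, is almost surely equal to an $\F_\infty$-measurable variable. By Lemma~\ref{lem:sym}(d), each of $X,X',X''$ has conditional mean $U_\infty$ given $\I$, hence also given $\F_\infty$. The tower property then gives
\[
V^*=\E[V^*\mid\F_\infty]=\frac4c\big(\E[XX'\mid\F_\infty]-U_\infty^2\big)+\frac4{1-c}\big(\E[XX''\mid\F_\infty]-U_\infty^2\big)=V .
\]

Thus $V\ge0$, and taking expectations in \eqref{eq:cond} gives $\E[e^{\ii tS_N}]\to\E[e^{-t^2V/2}]$ for every $t$. The limit is the characteristic function of $\sqrt V\,\zeta$, where $\zeta$ is standard Gaussian and independent of $V$. L\'evy's continuity theorem ends the proof.
\end{proof}

\begin{remark*}
Step 3 is needed because $\F_\infty$ can be strictly smaller than $\I$. For instance, let $Y_{ij}=\epsilon\xi_i$, with $\xi_i$ i.i.d.\ uniform on $[0,1]$ and $\epsilon$ an independent random sign, and let $h$ be the mean of the absolute values of the entries. Then $\I$ determines $\epsilon$, while $\F_\infty$ is independent of it. The idea of Step 3, that weak limits preserve measurability, is standard in the theory of stable convergence \citep{aldous1978}.
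\end{remark*}

\subsection{Proof of Theorem~\ref{th:diss}}

\begin{proof}
Take diagonal blocks of size $4\times4$ and a bounded real Borel function $f$. Proposition~\ref{prop:ind} and dissociation give
\[
\E\big[\E[f(D_1)\mid\I]^2\big]=\E[f(D_1)f(D_2)]=\E[f(D_1)]^2 .
\]
So $\E[f(D_1)\mid\I]$ has variance zero and equals $\E[f(D_1)]$. By truncation, this equality extends to every integrable $f(D_1)$. Applying it to $X$, $XX'$ and $XX''$ gives the stated values of $U_\infty$ and $V=V^*$.
\end{proof}

\section{Application}\label{sec:app}

The conditional form \eqref{eq:cond} of the limit allows us to studentize even when $V$ is random. This is useful, for example, for network models with a random mean intensity, which are not dissociated.

For $m_N,n_N\ge4$, let $P^{p,q}_N$ be the mean of $X_{I,J}X_{I',J'}$ over the pairs of quadruplets in $[m_N]\times[n_N]$ that share exactly $p$ rows and $q$ columns. Define
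\[
\widehat V_N=\frac4c\big(P_N^{1,0}-U_N^2\big)+\frac4{1-c}\big(P_N^{0,1}-U_N^2\big).
\]
Estimators of this kind are discussed for dissociated matrices by \citet[Section~5]{leminh2025}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:main}, $\widehat V_N\to V$ almost surely. If $V>0$ almost surely, then
\[
\sqrt{N/\widehat V_N}\,(U_N-U_\infty)\xrightarrow[N\to\infty]{\mathcal D}\mathcal N(0,1),
\]
where the left-hand side is set to zero when $\widehat V_N\le0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:sym}(a), $P_N^{1,0}=\E[XX'\mid\I_N]$ and $P_N^{0,1}=\E[XX''\mid\I_N]$. Theorem~\ref{th:back} and Lemma~\ref{lem:sym}(d) give $\widehat V_N\to V^*=V$. Multiplying \eqref{eq:cond} by $e^{\ii uV}$, for $u\in\mathbb R$, and taking expectations shows that $(S_N,V)$ converges in distribution to $(\sqrt V\zeta,V)$. By Slutsky's theorem, so does $(S_N,\widehat V_N)$. The continuous mapping theorem gives the result.
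\end{proof}

When $V>0$ almost surely, the interval $U_N\pm z\,(\widehat V_N/N)^{1/2}$ thus covers $U_\infty$ with probability tending to $\mathbb P(|\zeta|\le z)$.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{th:main} uses three properties of the statistic. It is a symmetrization, its copies on disjoint blocks are conditionally i.i.d., and its conditional variance multiplied by $N$ converges. The contributions of the rows and of the columns never have to be isolated as random variables.

\paragraph{Larger subgraphs}
Let $h$ be a symmetric square-integrable kernel on $d_1\times d_2$ submatrices, with $m_N\ge d_1$ and $n_N\ge d_2$. Only the count in Appendix~\ref{app:var} changes. Two uniform independent $d$-element subsets of $[m]$ share exactly one point with probability $d^2/m+O(m^{-2})$, and more than one with probability $O(m^{-2})$. So Theorem~\ref{th:main} holds with $4/c$ and $4/(1-c)$ replaced by $d_1^2/c$ and $d_2^2/(1-c)$. Here $X'$ and $X''$ are again copies of the kernel that share only one row, respectively only one column, with $X$. This recovers Theorem~4.1 of \citet{leminh2025} and removes its dissociation hypothesis.

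\paragraph{Degeneracy}
If $V=0$ almost surely, Theorem~\ref{th:main} says that $S_N\to0$ in probability. The block argument does not identify the limit at a finer scale, since $B$ and $U_N$ then no longer have nearly equal variances at that scale. For these limits, see the orthogonal decompositions of \citet{leminh2024,leminh2026}.

\appendix

\section{Backward martingales}\label{app:back}

Apart from basic facts on conditional laws and convergence in distribution, we use only the following textbook result \citep[Section~4.7]{durrett2019}.

\begin{theorem}\label{th:back}
If $(\mathcal G_N)$ is a decreasing sequence of $\sigma$-fields and $\xi$ is integrable, then $\E[\xi\mid\mathcal G_N]$ converges to $\E[\xi\mid\bigcap_N\mathcal G_N]$ almost surely and in $L_1$.
\end{theorem}

\section{Conditional independence}\label{app:ind}

Proposition~\ref{prop:ind} is classical \citep{aldous1981,kallenberg2005}. The argument below is the usual backward martingale proof of de Finetti's theorem \citep[Section~4.7]{durrett2019}, applied to blocks.

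\begin{proof}[Proof of Proposition~\ref{prop:ind}]
Let $f_1,\dots,f_k$ be Borel functions of an $a\times b$ matrix with $|f_s|\le1$. Take $N$ such that $m_N\ge ka$ and $n_N\ge kb$. A \emph{placement} is an ordered list of $a$ distinct rows in $[m_N]$, together with an ordered list of $b$ distinct columns in $[n_N]$. A $k$-tuple of placements selects submatrices $D_1^*,\dots,D_k^*$ of $Y$. By Lemma~\ref{lem:sym}(a):
\begin{itemize}
\item $\prod_s\E[f_s(D_1)\mid\I_N]$ is the mean of $\prod_sf_s(D_s^*)$ over all $k$-tuples of placements;
\item $\E[\prod_sf_s(D_s)\mid\I_N]$ is its mean over the $k$-tuples in which no row or column is used twice.
\end{itemize}
By a union bound, the proportion of $k$-tuples that repeat a row or a column is at most $\varepsilon_N=\binom k2(a^2/m_N+b^2/n_N)$. The two means thus differ by at most $2\varepsilon_N$. Letting $N\to\infty$ and using Theorem~\ref{th:back}, we obtain
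\[
\E\Big[\prod_{s=1}^kf_s(D_s)\Bigm|\I\Big]=\prod_{s=1}^k\E[f_s(D_1)\mid\I],
\]
which is the claim.
\end{proof}

\section{Asymptotic variance}\label{app:var}

This is the standard variance count for $U$-statistics \citep{hoeffding1948}, which also appears in \citet{leminh2023}.

\begin{proof}[Proof of Proposition~\ref{prop:var}]
By Lemma~\ref{lem:sym}(b), $\Cov(X_{I,J},X_{I',J'}\mid\I)$ depends only on $p=|I\cap I'|$ and $q=|J\cap J'|$. Call it $\gamma_{p,q}$. It is integrable, hence almost surely finite. Proposition~\ref{prop:ind} with $a=b=2$ gives $\gamma_{0,0}=0$. Expanding the variance,
\[
v_N=\sum_{p,q=0}^2\pi_{m_N}(p)\,\pi_{n_N}(q)\,\gamma_{p,q},
\qquad
\pi_m(p)=\binom2p\binom{m-2}{2-p}\Big/\binom m2 ,
\]
where $\pi_m(p)$ is the proportion of pairs $(I,I')$ of two-element subsets of $[m]$ with $|I\cap I'|=p$. As $m\to\infty$, we have $\pi_m(0)\to1$, $m\pi_m(1)\to4$ and $\pi_m(2)=O(m^{-2})$. The terms with $p+q\ge2$ are therefore $O(N^{-2})$ almost surely, and
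\[
Nv_N\longrightarrow\frac4c\,\gamma_{1,0}+\frac4{1-c}\,\gamma_{0,1}=V^*. \qedhere
\]
\end{proof}

\end{document}
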